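# Group Additive Structure Identification without Smoothness: Exact Limits for Regression with Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A group additive model divides the predictors into groups that do not interact. We determine which interaction structure can be identified consistently when no smoothness is assumed. The model is $Y=f(X)+\varepsilon$ in fixed dimension. The function $f$ is measurable, the error is independent of $X$ with unknown law, and the law of $X$ is unknown but equivalent to a product measure. Suppose $f(X)$, $\varepsilon$ and the log density ratio of the design have tails at most of order $e^{-t^a}$, $e^{-t^b}$ and $e^{-t^c}$, up to scale, with $c>1$.

If $1/\max(a,b)+1/c<1$, a structure-penalized kernel estimator almost surely recovers the relevant predictors and their intrinsic groups. No estimator consistently recovers anything more about the pattern of interactions. With three or more predictors, for instance, one can learn whether two of them share a group, but not whether they interact. This conclusion also holds for square integrable $f$, normal errors of unknown variance, and densities on the cube bounded away from zero and infinity. If the inequality fails, one can learn only whether $f$ is constant.

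## 1 Introduction

A regression function can be estimated consistently without any smoothness assumption [20]. In applications, one also wants to know which predictors matter and which of them interact. The additive model allows no interactions, while a functional ANOVA model lists them individually [21]. The group additive model is intermediate. It writes $f(X)=\sum_{u\in G}f_u(X_u)$ for a family $G$ of disjoint groups.

Pan and Zhu [14] called the finest such family the *intrinsic group additive structure* $G^*$ and proposed a penalized kernel method for finding it. Their definition concerns arbitrary square integrable functions. Their consistency analysis, however, uses the RKHS norm of $f$ and a penalty weight that must suit the unknown distribution. Two questions remain. Can one procedure identify $G^*$ for all functions? And can it go further and identify the individual interactions?

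Existing guarantees for selecting variables or interactions rely on regularity of the regression function or of conditional laws [3, 6, 13, 18], or on knowledge of the design [2]. Recent minimax theory for additive models with unknown designs also assumes smoothness [8]. Other recent work asks when interactions are determined by the population distribution [10, 12, 22]. In our setting they always are, and the difficulty is statistical. On the negative side, unrestricted conditional independence has no nontrivial uniformly valid test [17] and no consistent finite-precision test [1]. Those results do not decide what happens in regression with independent errors.

We answer both questions for this model. For the first, we use the estimator

$$
(\hat M,\hat G)\in\operatorname*{arg\,min}_{M,G}\Big\{d(P_n,\mathcal Q_{M,G})+n^{-1/4}\Big(M+\sum_{u\in G}3^{|u|}\Big)\Big\}. \tag{1}
$$

Here $d$ is a kernel distance and $P_n$ is the empirical law of $(X,Y)$. The model $\mathcal Q_{M,G}$ has structure $G$, and $M$ bounds the dependence among the predictors. We prove that $\hat G=G^*$ eventually, almost surely, under the tail condition in the abstract, and that this condition is necessary. To our knowledge, this is the first consistent selector of variables or groups under an unknown dependent design that needs no regularity of either the function or the design density.

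For the second question, we prove that on these classes every consistently estimable feature of the interaction pattern is a function of $G^*$. So when the tail condition holds, the intrinsic structure is exactly the part of the pattern that data can reveal.

The positive result develops the connection with graphical models mentioned in [14]. Under a product design, tilting the distribution by $e^{tY}$ keeps different groups independent. An interaction between groups changes conditional cumulant generating functions by order $t$. Under the tail condition, an unknown design changes them only by $o(t)$, however rough it is.

Several ingredients have precedents. Using extreme responses to overcome selection effects appears in identification at infinity [7] and in design sensitivity [16]. Choosing the simplest compatible member of a countable list of closed hypotheses goes back to [4, 5]. Hiding confounding in rapid oscillations is familiar from [15, 17]. Our construction for connected groups adapts the local verification idea of proof labeling schemes [11].

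Section 2 defines the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Method

### 2.1 Group Additive Structures

Fix $p\ge2$ and write $[p]=\{1,\dots,p\}$. A **regression law** is the law $P$ of $(X,Y)\in\mathbb R^{p+1}$, where

$$Y=f(X)+\varepsilon,$$

$f$ is Borel, $\varepsilon$ is independent of $X$, and $P_X$ has the same null sets as some product probability measure $\pi$. The predictors may be continuous or discrete. The law $P$ determines $f$ almost everywhere, up to an additive constant. We observe $n$ independent draws from $P$.

For $x,x'\in\mathbb R^p$, let $x^v$ be $x$ with its coordinates in $v$ replaced by those of $x'$. Put

$$\Delta_wf(x,x')=\sum_{v\subseteq w}(-1)^{|v|}f(x^v).$$

**Definition 1.** A nonempty $w\subseteq[p]$ is *active* if $\Delta_wf$ is not zero $\pi\otimes\pi$-almost everywhere. The family $\mathcal A(f)$ of active sets is the *interaction pattern* of $f$.

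The pattern does not depend on the choice of $\pi$. Active singletons are the relevant predictors, and active pairs are the interacting pairs. For $f\in L^2(\pi)$, the active sets are the nonempty subsets of the index sets of nonzero ANOVA components.

**Definition 2.** A *structure* $G$ is a family of disjoint nonempty subsets of $[p]$. Following [14], it is *amiable* for $f$ if $f=\text{const}+\sum_{u\in G}f_u(x_u)$ almost everywhere, here with measurable $f_u$. We write $G\le G'$ if each group of $G$ lies in a group of $G'$.

**Proposition 1.** *Every nonempty subset of an active set is active. Let $G^*$ consist of the connected components of the graph whose vertices are the active singletons and whose edges are the active pairs. Then $G$ is amiable if and only if $G^*\le G$.*

We omit irrelevant predictors from $G^*$, so identifying $G^*$ includes variable selection. Adding them as singletons gives a partition as in [14]. Some condition on the design is needed for $G^*$ to exist. If $X_1=X_2$ and $X_3$ are independent uniform variables, then $f=X_1X_3$ has no least amiable structure.

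### 2.2 Tail Classes

A random variable $Z$ has **tail exponent** $a\in(0,\infty)$ if $\mathbb E\exp(\gamma|Z|^a)<\infty$ for some $\gamma>0$. Exponent $\infty$ means bounded, and exponent $0$ imposes nothing.

For $a,b\in[0,\infty]$ and $c\in(1,\infty]$, let $\mathcal P(a,b,c)$ contain the regression laws for which

$$f(X),\qquad \varepsilon,\qquad \log\frac{dP_X}{d\pi}(X)$$

have tail exponents $a$, $b$ and $c$ respectively, for some product measure $\pi$. No scale constants are specified, and the classes shrink as the exponents grow. The case $c=\infty$ includes the usual assumption of a density on the cube bounded away from zero and infinity.

Let $r\in[1,\infty)$ be defined by $1/r+1/c=1$. Our **tail condition** is

$$\frac1{\max(a,b)}+\frac1c<1,\qquad\text{equivalently}\qquad \max(a,b)>r. \tag{2}$$

### 2.3 Estimation

Let $\mathcal H$ be the RKHS of the kernel $K(z,z')=e^{-|z-z'|^2}$ on $\mathbb R^{p+1}$, and put

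$$d(P,Q)=\Big\|\int K(z,\cdot)\,d(P-Q)(z)\Big\|_{\mathcal H}.$$

This distance metrizes weak convergence of probability measures [19]. Since $\mathbb E\,d(P_n,P)^2\le1/n$, the bounded differences inequality gives

$$\Pr\{d(P_n,P)>n^{-1/2}+t\}\le e^{-nt^2/2}. \tag{3}$$

For equivalent probability measures, write $\mu\approx_M\tilde\mu$ if

$$\int(d\tilde\mu/d\mu)^s\,d\mu\le\exp(M|s|^r)\qquad\text{for all real }s\text{ with }|s|\ge1.$$

Assume (2), and let $M$ be a positive integer.

- If $b>r$, let $\mathcal Q_{M,G}$ contain all regression laws for which $G$ is amiable and $P_X\approx_M\pi$ for some product measure $\pi$.
- If $b\le r<a$, fix a finite $a_0\in(r,a]$. Require in addition that $\mathbb E\exp(|f(X)|^{a_0}/M)\le2$ for some choice of the additive constant in $f$.

The estimator is (1), where $d(P_n,\mathcal Q)=\inf_{Q\in\mathcal Q}d(P_n,Q)$ and ties are broken in a fixed order. The term $\sum_u3^{|u|}$ is the complexity measure of [14] with base 3. The main change from [14] is that we fit the joint law, and not only the conditional mean.

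## 3 Theory

A weak limit of group additive regression laws can have a conditional mean that is not group additive. The key fact is that this cannot happen when the limit itself belongs to the tail class.

**Proposition 2.** *Assume (2) and let $P\in\mathcal P(a,b,c)$. If $d(P,\mathcal Q_{M,G})=0$, then $P\in\mathcal Q_{M,G}$.*

**Theorem 1.** *Assume (2). For every $P\in\mathcal P(a,b,c)$, almost surely $\hat G=G^*$ for all sufficiently large $n$.*

When a bound on $M$ is available, (3) and Proposition 2 immediately give a test with finite-sample validity.

**Corollary 1.** *Assume (2). Reject when $d(P_n,\mathcal Q_{M,G})>(1+\sqrt{2\log(1/\alpha)})/\sqrt n$. This test has level $\alpha$ on $\mathcal Q_{M,G}$ for every $n$. Its power tends to one at every law in $\mathcal P(a,b,c)$ for which $G$ is not amiable.*

Taking $G=\{[p]\setminus\{j\}\}$ tests conditional independence of $Y$ and $X_j$ given the other predictors.

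We next characterize everything that can be identified. A *feature* is any function $T$ of the interaction pattern. It is *learnable* over a class if some possibly randomized estimators satisfy $\Pr\{\hat T_n=T(\mathcal A(f))\}\to1$ at each law in the class. No uniformity is required.

**Theorem 2.** *Let $a,b\in[0,\infty]$ and $c\in(1,\infty]$.*

*(i) If (2) holds, a feature is learnable over $\mathcal P(a,b,c)$ if and only if it is a function of $G^*$.*

*(ii) If (2) fails, a feature is learnable over $\mathcal P(a,b,c)$ if and only if it depends only on whether $f$ is constant.*

*(iii) The characterization in (i) also holds over the class with $f\in L^2$, centered normal errors of unknown variance, and an unknown density on $[0,1]^p$ bounded away from zero and infinity.*

The margin in (2) also determines a rate. Let $\|Z\|_{\psi_a}=\inf\{t>0:\mathbb E\exp(|Z/t|^a)\le2\}$, and let $\|Z\|_{\psi_\infty}$ be the essential supremum of $|Z|$. For functions on the cube these norms refer to Lebesgue measure. Put $\sigma_j(x)=\operatorname{sign}(x_j-\frac12)$.

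**Theorem 3.** *Let $p=2$ and $a,c\in(1,\infty]$ with $1/a+1/c<1$. Consider all regression laws*

$$Y=f_1(X_1)+f_2(X_2)+\theta\,\sigma_1(X)\sigma_2(X)+\varepsilon,\qquad|\theta|\le1,$$

*where $X$ has a density $q$ on $[0,1]^2$ and $\|f_1\|_{\psi_a},\|f_2\|_{\psi_a},\|\varepsilon\|_{\psi_a},\|\log q\|_{\psi_c}\le1$. Then, as $n\to\infty$,*

$$\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|\asymp(\log n)^{-(1-1/a-1/c)}.$$

Finally, a consistent procedure must use the independence of the errors.

**Proposition 3.** *Consider laws in which $X$ has a density on $[0,1]^p$ bounded away from zero and infinity, and $Y=W+\varepsilon_0$, with $W$ bounded and $\varepsilon_0\sim N(0,1)$ independent of $(X,W)$. Suppose a procedure selects $\{[p]\}$ with probability tending to one whenever this is the intrinsic structure of $\mathbb E[Y|X]$. Then there are a continuous additive $f$ and a continuous positive density such that, under $Y=f(X)+\varepsilon_0$, the probability of selecting $\{[p]\}$ has limit superior one.*

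The hypothesis holds for a penalized least squares selector such as that of [14] whenever its penalty vanishes and its fitted risks converge to the best $L^2$ risks of the respective structures. So in this regime such a selector is inconsistent at a law where (1) is consistent.

## 4 Examples

Table 1 lists some cases of Theorem 2.

| Signal $f(X)$ | Error | Design | What is learnable |
|---|---|---|---|
| arbitrary | sub-Gaussian | $c>2$ | $G^*$ |
| bounded | arbitrary | $c>1$ | $G^*$ |
| sub-Gaussian | arbitrary | $c>2$ | $G^*$ |
| sub-Gaussian | sub-Gaussian | $c=2$ | whether $f$ is constant |
| sub-exponential | sub-exponential | $c=\infty$ | whether $f$ is constant |

Table 1: The learnable part of the interaction pattern.

The last row shows that finite second moments are not enough to identify $G^*$, even with a density bounded away from zero and infinity.

In the first three rows, the relevant set, additivity, and the largest group size are learnable. For $p\ge3$, the interaction order and the presence of a given pairwise interaction are not. Indeed, $x_1x_3+x_2x_3$ and $x_1x_2x_3$ have the same $G^*$.

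Correlated Gaussian designs are covered by a variant of Theorem 1. Suppose $b>1$, and replace the design condition in $\mathcal Q_{M,G}$ by the requirement that $X$ have a Lebesgue density with $|\log q(x)|\le M(1+|x|^2)$. This condition survives weak limits. Step 1 of the proof of Proposition 2, with $c=\infty$, applies after conditioning on each box $X\in[-N,N]^p$. Hence $G^*$ is again identified for every such design.

## 5 Discussion

In regression with independent errors, tail conditions can replace smoothness for identifying the intrinsic groups. They cannot replace it for identifying the interactions inside a group. These results concern fixed dimension and what is possible in principle. We give no efficient algorithm for (1), and Theorem 3 shows that uniform accuracy without smoothness is very costly in sample size. The estimator must also be told $c$ and which tail is light. A tractable version of (1), and the corresponding classification for parametric error families other than the normal, remain to be found.

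# Appendix

## A. Consistency: Lemmas and Proofs

A prime on an exponent denotes its Hölder conjugate, so $r=c'$. Young's inequality and the Chernoff bound give the following standard fact for $1<a\le\infty$:

$$Z\text{ has tail exponent }a\iff\log\mathbb Ee^{s|Z|}\le Bs^{a'}\text{ for some }B\text{ and all }s\ge1. \tag{4}$$

The constant $B$ can be bounded in terms of $a$ and $\|Z\|_{\psi_a}$.

**Proof of Proposition 1.** Exchanging any set of coordinates between $x$ and $x'$ preserves $\pi\otimes\pi$. If $w_0\subseteq w$, then $\Delta_wf$ is a signed sum of copies of $\Delta_{w_0}f$ evaluated after such exchanges. This proves the first claim.

If $G$ is amiable, every active singleton or pair lies in a group of $G$. Thus $G^*\le G$.

It remains to show that $G^*$ is amiable. For $j\notin v$, put $D_j(v)=f(x^v)-f(x^{v\cup\{j\}})$. Then

$$f(x)-f(x')=\sum_jD_j(\{1,\dots,j-1\}).$$

Terms with irrelevant $j$ vanish almost everywhere. If $j\in u\in G^*$ and $i\notin u$, then $\{i,j\}$ is inactive, so $D_j(v)=D_j(v\cup\{i\})$ almost everywhere. Hence the $j$-th term equals a function of $(x_u,x')$ almost everywhere. Fixing a typical $x'$ by Fubini's theorem gives the representation. ∎

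**Lemma 1.** *If $\mu_m\approx_M\tilde\mu_m$ on a Euclidean space and $\mu_m\to\mu$ weakly, then $(\tilde\mu_m)$ is tight, and each of its weak limit points satisfies $\mu\approx_M\tilde\mu$.*

*Proof.* Cauchy–Schwarz gives $\tilde\mu_m(E)\le C\mu_m(E)^{1/2}$, which proves tightness. For $s>1$, duality shows that the statement "$\tilde\mu\ll\mu$ and $\int(d\tilde\mu/d\mu)^sd\mu\le A$" is equivalent to

$$\Big|\int H\,d\tilde\mu\Big|\le A^{1/s}\|H\|_{L^{s'}(\mu)}\quad\text{for all bounded continuous }H.$$

This passes to weak limits. The condition for $s\le-1$ has the same form, with the measures exchanged and exponent $1-s$. The case $s=1$ is trivial. ∎

**Lemma 2.** *Suppose $\log\mathbb Ee^{s|Z|}\le Bs^r$ for all $s\ge1$. If $\mathbb Ee^{2tY}\le e^{2D}(\mathbb Ee^{tY})^2<\infty$ with $D\ge1$, then*

$$\big|\log\mathbb Ee^{tY+Z}-\log\mathbb Ee^{tY}\big|\le(1+2^rB)D^{1/c}.$$

*Proof.* Let $\mathbb E_t$ denote expectation after tilting by $e^{tY}$. The left side is $|\log\mathbb E_te^Z|$. By Jensen's inequality and then Cauchy–Schwarz, for any $s\ge1$ it is at most

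$$s^{-1}\log\mathbb E_te^{s|Z|}\le s^{-1}\big(D+\tfrac12B(2s)^r\big).$$

Take $s=D^{1/r}$. ∎

**Proof of Proposition 2.** Choose $Q_m\in\mathcal Q_{M,G}$ converging weakly to $P$. Denote their regression functions by $f_m$ and their product measures by $\pi_m$.

*Step 1: the error of $P$ has tail exponent $b>r$.* Let $\tilde Q_m$ have the same regression function and error as $Q_m$, but design $\pi_m$. Then $Q_m\approx_M\tilde Q_m$. By Lemma 1, along a subsequence $\tilde Q_m\to\tilde P$ with $P\approx_M\tilde P$. The design $\pi$ of $\tilde P$ is a product measure, and $P_X\approx_M\pi$ by the same lemma. It remains to show that $G$ is amiable for $f$.

Let $\nu_x$ and $\tilde\nu_x$ be the conditional laws of $Y$ given $X=x$ under $P$ and $\tilde P$. Put

$$\Lambda(t)=\log\mathbb Ee^{t\varepsilon},\qquad\tilde\Lambda_x(t)=\log\int e^{ty}\,d\tilde\nu_x(y).$$

By (4), $Z=\log(d\tilde P/dP)$ has tail exponent $c$ under $P$. By Fubini's theorem, $Z(x,\cdot)$ has tail exponent $c$ under $\nu_x$ for almost every $x$. Also, $\tilde\nu_x$ is proportional to $e^{Z(x,\cdot)}\nu_x$.

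The cumulant generating function of $\nu_x$ is $tf(x)+\Lambda(t)$, and $|\Lambda(t)|=O(t^{b'})$ by (4). Lemma 2 therefore gives

$$\tilde\Lambda_x(t)=tf(x)+\Lambda(t)+O_x(t^{b'/c})\qquad(t\to\infty).$$

Since $b>r$ means $b'<c$, we obtain

$$f(x)=\lim_{t\to\infty}\frac{\tilde\Lambda_x(t)-\Lambda(t)}t\qquad\text{for almost every }x. \tag{5}$$

Fix $u\in G$ and write $\bar u=[p]\setminus u$. Exchanging the $u$-coordinates maps $(x,x')$ to $(x^u,x^{\bar u})$. This map preserves both $\pi_m\otimes\pi_m$ and $f_m(x)+f_m(x')$. So under $\tilde Q_m\otimes\tilde Q_m$,

$$(X,X',Y+Y')\overset{\text{law}}=(X^u,X^{\bar u},Y+Y').$$

The identity passes to the weak limit. Conditioning on the predictors gives $\tilde\nu_x*\tilde\nu_{x'}=\tilde\nu_{x^u}*\tilde\nu_{x^{\bar u}}$ almost everywhere. Cumulant generating functions add under convolution, so (5) yields

$$f(x)+f(x')=f(x^u)+f(x^{\bar u})\quad\text{almost everywhere}.$$

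Fixing a typical $x'$ shows that no active pair joins $u$ to $\bar u$.

If $j$ belongs to no group of $G$, the law of $(X,X',Y)$ is likewise invariant under exchanging the $j$-th coordinates of $X$ and $X'$. Hence $\tilde\nu_x=\tilde\nu_{x^{\{j\}}}$ almost everywhere, and (5) shows that $j$ is irrelevant. By Proposition 1, $G$ is amiable.

*Step 2: $b\le r<a$.* Under $Q_m$, the variables $f_m(X)$ are tight by the moment bound, and $(X,Y)$ is tight. So along a subsequence, $(X,f_m(X),Y-f_m(X))$ converges in law to some $(X,F,\varepsilon')$. Here $\varepsilon'$ is independent of $(X,F)$, the pair $(X,F+\varepsilon')$ has law $P$, and $\mathbb E\exp(|F|^{a_0}/M)\le2$.

For almost every $x$ and all real $t$ in a fixed neighborhood of zero,

$$\mathbb E\big[e^{it(F-f(x))}\mid X=x\big]=\frac{\mathbb Ee^{it\varepsilon}}{\mathbb Ee^{it\varepsilon'}}.$$

The left side is entire in $t$ because $a_0>1$. It is therefore the same function for almost every $x$. Thus $\eta=F-f(X)$ is independent of $X$, and conditioning on a typical $x$ shows that $\eta$ has tail exponent $a_0$.

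The noiseless laws of $(X,f_m(X))$ converge to the law of $(X,f(X)+\eta)$. Since $a_0>r$, Step 1 applies to them and gives the design condition and the amiability of $G$. Finally, $\mathbb E[F|X]=f(X)+\mathbb E\eta$, so Jensen's inequality gives the required moment bound for $f+\mathbb E\eta$. ∎

**Proof of Theorem 1.** By (4) and dominated convergence, $P\in\mathcal Q_{M,G^*}$ for some $M$. Let $M^*$ be the least such integer. Then $P\in\mathcal Q_{M,G}$ exactly when $M\ge M^*$ and $G\ge G^*$.

The integer $J(M,G)=M+\sum_{u\in G}3^{|u|}$ is strictly increasing in $M$ and in $G$. Put $J^*=J(M^*,G^*)$. By (3) and Borel–Cantelli, $d(P_n,P)=o(n^{-1/4})$ almost surely. So the criterion at $(M^*,G^*)$ equals $(J^*+o(1))n^{-1/4}$.

Every pair with $J>J^*$ has criterion at least $(J^*+1)n^{-1/4}$. There are finitely many other pairs with $J\le J^*$, and none of their models contains $P$. By Proposition 2, their criteria have positive limits. Hence $(M^*,G^*)$ is eventually the unique minimizer. ∎

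## B. Impossibility: Lemmas and Proofs

Fix $\bar a\in[1,\infty]$, $c\in(1,\infty]$, and a centered error $\varepsilon_0$ with a Lebesgue density. Let $\Psi_{\bar a}$ and $\Psi_c$ be the Banach spaces of functions on $[0,1]^p$ with finite $\psi_{\bar a}$ and $\psi_c$ norms. For $(f,\ell)\in\Psi_{\bar a}\times\Psi_c$, let $P_{f,\ell}$ have regression function $f$, error $\varepsilon_0$, and design density proportional to $e^\ell$.

By (4), $e^\ell$ is bounded in $L^2$ as $\ell$ ranges over a bounded subset of $\Psi_c$. By Cauchy–Schwarz, $f(X)$ and $\ell(X)$ therefore keep their tail exponents under $P_{f,\ell}$. The same bound, together with continuity of translation in $L^1$, shows that $(f,\ell)\mapsto P_{f,\ell}$ is continuous in total variation. This remains true along norm-bounded sequences that converge only in measure.

A **mask** is a pair $(F,L)$ of Borel functions of $(\sigma,\zeta)\in\{\pm1\}^p\times[0,1]^p$. We require each $L(\sigma,\cdot)$ to be a positive probability density, and $\|F\|_{\psi_{\bar a}}$ and $\|\log L\|_{\psi_c}$ to be finite under the uniform law.

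Define a law $Q_{f,\ell,F,L}$ of $(X,Y)$ as follows. Draw $X$ with density proportional to $e^\ell$, draw $\zeta$ from $L(\sigma(X),\cdot)$, and set

$$Y=f(X)+F(\sigma(X),\zeta)+\varepsilon_0.$$

The next lemma hides $\zeta$ in the fine scales of $X$. Braces denote coordinatewise fractional parts.

**Lemma 3.** *For even $N$, put*

$$f_N(x)=f(x)+F(\sigma(x),\{Nx\}),\qquad\ell_N(x)=\ell(x)+\log L(\sigma(x),\{Nx\}).$$

*Then $\|f_N-f\|_{\psi_{\bar a}}=\|F\|_{\psi_{\bar a}}$ and $\|\ell_N-\ell\|_{\psi_c}=\|\log L\|_{\psi_c}$. For each fixed $n$, as $N\to\infty$, $P_{f_N,\ell_N}^n(E)\to Q_{f,\ell,F,L}^n(E)$ for every Borel set $E$.*

*Proof.* Under Lebesgue measure, $(\sigma(x),\{Nx\})$ is uniform. This gives the norm identities.

Take $n=1$ and put $H(x,t)=\Pr\{(x,f(x)+t+\varepsilon_0)\in E\}$. Since $\varepsilon_0$ has a density, $H$ has a bounded modulus of continuity $\omega$ in $t$, uniformly in $x$. We claim that

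$$\int e^\ell L(\sigma,\{Nx\})H\big(x,F(\sigma,\{Nx\})\big)dx\to\iint e^\ell L(\sigma,\zeta)H\big(x,F(\sigma,\zeta)\big)d\zeta\,dx,$$

where $\sigma=\sigma(x)$. If $F$ takes finitely many values, the left side is a finite sum of integrals $\int A(x)B(\{Nx\})dx$ with $A,B\in L^2$. Each tends to $\int A\int B$, by Fourier expansion.

In general, replace $F$ by a simple function $F_0$. Each side changes by at most $C\|e^\ell\|_2\|L\,\omega(|F-F_0|)\|_2$, uniformly in $N$, and this can be made arbitrarily small. The claim follows. Taking $E$ to be the whole space handles the normalizing constants.

Finally, setwise convergence $\mu_N\to\mu$ and $\nu_N\to\nu$ implies setwise convergence of the products. Indeed, the section probabilities $\nu_N(E_z)$ converge pointwise. By Egorov's theorem they converge uniformly outside a set of small $\mu$-measure, whose $\mu_N$-measure is eventually small. Induction on $n$ completes the proof. ∎

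Let $\mathcal A$ be an interaction pattern and let $u\subseteq[p]$ be nonempty. Put

$$g(\sigma)=\prod_{j\in u}\sigma_j,\qquad\mathcal B=\mathcal A\cup\{w:\emptyset\ne w\subseteq u\}.$$

We say that masks $(F_\theta,L_\theta)$, defined for small $\theta>0$, **imitate $u$ within $\mathcal A$** if they have the following properties.

1. $F_\theta=\sum_{w\in\mathcal A}F_{\theta,w}(\sigma_w,\zeta_w)$, with summands uniformly bounded in $\psi_{\bar a}$ norm.
2. $\|\log L_\theta\|_{\psi_c}\to0$ as $\theta\to0$.
3. For each $\sigma$, when $\zeta\sim L_\theta(\sigma,\cdot)$, the *residual* $\eta=F_\theta(\sigma,\zeta)-\theta g(\sigma)$ has mean zero.

For $\beta>0$, the law $Q_{f,\ell,\beta F_\theta,L_\theta}$ then has conditional mean $f+\beta\theta g$. If the law of $\eta$ does not depend on $\sigma$, it is a regression law with error $\varepsilon_0+\beta\eta$.

**Lemma 4.** *Suppose such masks exist. Let $\varphi_n\in[0,1]$ be statistics whose expectations tend to one under every $Q_{f,\ell,\beta F_\theta,L_\theta}$ whose conditional mean has pattern $\mathcal B$. Then there is $(f,\ell)$ with $\mathcal A(f)=\mathcal A$ and $\limsup_nP^n_{f,\ell}\varphi_n=1$. If $\bar a=c=\infty$, both functions can be chosen continuous.*

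*Proof.* The pairs $(f,\ell)$ with $\mathcal A(f)\subseteq\mathcal A$ form a closed subspace of $\Psi_{\bar a}\times\Psi_c$. Those with $\mathcal A(f)=\mathcal A$ form a relatively open set $\mathcal U$. It is nonempty, as $f=\sum_{w\in\mathcal A}\prod_{j\in w}x_j$ shows. The sets

$$\mathcal O_m=\{(f,\ell)\in\mathcal U:P^n_{f,\ell}\varphi_n>1-1/m\text{ for some }n\ge m\}$$

are open by continuity in total variation. By Baire's theorem, it suffices to show that each is dense in $\mathcal U$.

Fix $(f,\ell)\in\mathcal U$ and a neighborhood of it in $\mathcal U$. By properties 1 and 2, we can choose $\beta$ and $\theta$ so small that all pairs $(f_N,\ell_N)$ built from $(\beta F_\theta,L_\theta)$ lie in this neighborhood.

For each $w\in\mathcal B$, the function $\Delta_w(f+tg)$ vanishes almost everywhere for at most one $t$. So we may also arrange that $f+\beta\theta g$ has pattern $\mathcal B$. By hypothesis, $Q^n_{f,\ell,\beta F_\theta,L_\theta}\varphi_n>1-1/m$ for some $n\ge m$. Lemma 3 now gives $(f_N,\ell_N)\in\mathcal O_m$ for large $N$.

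For the last claim, run the argument in the space of continuous pairs. After choosing $N$, approximate each summand of $f_N-f$, and also $\ell_N-\ell$, in measure by continuous functions of the same variables with no larger supremum norm. ∎

**Proof of Theorem 2(i) and (iii).** Functions of $G^*$ are learnable by Theorem 1. For (iii), note that the class lies in $\mathcal P(0,2,\infty)$.

For the converse, fix a pattern $\mathcal A$ and a group $u$ of its intrinsic structure with $k=|u|\ge2$. We construct masks that imitate $u$ within $\mathcal A$, using $c=\infty$. For (i), let $\kappa(y)=(1-|y|)_+$ and $\bar a=\infty$. For (iii), let $\kappa$ be the standard normal density and $\bar a=2$. In both cases $\varepsilon_0$ has density $\kappa$.

*Local checks.* Choose a spanning tree of $u$ with edges in $\mathcal A$, and a root $o$. A uniform variable $\zeta_j$ can encode any finite list of independent real random variables. For $j\in u$, let it encode a uniform guess $\xi^j\in\{\pm1\}^u$ of the vector $\sigma_u$. Consider the $2k-1$ checks

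$$\xi^j_j=\sigma_j\quad(j\in u),\qquad\qquad\xi^i=\xi^j\quad(\{i,j\}\text{ a tree edge}).$$

If all of them pass, then $\xi^o=\sigma_u$.

For fixed $\sigma$, consider the signs $\xi^j_j\sigma_j$ together with the coordinatewise products $\xi^i\xi^j$ along the edges. These $k^2$ signs determine all the guesses, so they are independent and uniform. Hence the checks pass independently, and check $e$ passes with probability $\rho_e\in\{1/2,2^{-k}\}$.

*The function $F_\theta$.* Put $\tau=1-2^{-k}$ and $\kappa_\tau(y)=\kappa(y/\tau)/\tau$. Since $\kappa$ is symmetric and unimodal, $(1-\rho_e)\kappa_\tau\le\kappa$. For each check, store two further independent variables $U_e$ and $V_e$ at one of its vertices, with respective densities

$$\frac{\kappa-(1-\rho_e)\kappa_\tau}{\rho_e}\qquad\text{and}\qquad\kappa_\tau.$$

Both densities are at most $2^k\kappa$. Let $W_e=U_e$ if the check passes and $W_e=V_e$ otherwise. For every $\sigma$, the $W_e$ are independent with density $\kappa$. Define

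$$F_\theta=\sum_eW_e+\theta g(\xi^o).$$

Each term depends on one vertex or one tree edge, so property 1 holds.

*The weight $L_\theta$.* For both choices of $\kappa$ and all sufficiently small $|\delta|$,

$$|\kappa_\tau(y-\delta)-\kappa_\tau(y)|\le C|\delta|\,\kappa(y)\qquad\text{for all }y. \tag{6}$$

For the triangular density, $\kappa_\tau$ is Lipschitz and supported strictly inside $(-1,1)$. For the normal density, (6) follows from the mean value theorem and $\tau<1$.

Let $h_{\sigma,\xi}$ be the density of $\sum_eW_e$ given $\sigma$ and all the guesses $\xi$. Its average over $\xi$ is $h=\kappa^{*(2k-1)}$. Given $\sigma$, the density of $F_\theta-\theta g(\sigma)$ is

$$h^\theta_\sigma(y)=\mathbb E_\xi\,h_{\sigma,\xi}\big(y-\theta[g(\xi^o)-g(\sigma)]\big).$$

The shift is zero unless some check fails. When one fails, $h_{\sigma,\xi}$ is the convolution of $\kappa_\tau$ with $2k-2$ densities that are each at most $2^k\kappa$. Convolving (6) with them gives

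$$|h^\theta_\sigma-h|\le C\theta h.$$

Set $L_\theta=(h/h^\theta_\sigma)\big(F_\theta-\theta g(\sigma)\big)$, with value one on the null set where this is undefined. Then $L_\theta(\sigma,\cdot)$ is a probability density and $\|\log L_\theta\|_\infty=O(\theta)$. Under this density, the residual has the symmetric density $h$ for every $\sigma$. So properties 2 and 3 hold.

*Conclusion.* For triangular $\kappa$, all the laws $P_{f,\ell}$ and $Q_{f,\ell,\beta F_\theta,L_\theta}$ belong to $\mathcal P(\infty,\infty,\infty)$, which lies in every tail class. For normal $\kappa$, they belong to the class in (iii).

Suppose $T$ is learnable, and let $\varphi_n$ be the probability, given the data, that its estimator outputs $T(\mathcal B)$. Lemma 4 forces $T(\mathcal A)=T(\mathcal B)$. Repeating this for each group shows that $T$ is unchanged when $\mathcal A$ is replaced by the family of all nonempty subsets of its groups. That family depends only on $G^*$. ∎

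**Proof of Theorem 2(ii).** The function $f$ is constant exactly when $X$ and $Y$ are independent, and independence can be decided consistently [9]. For example, reject it when the distance $d$ between $P_n$ and the product of its $X$ and $Y$ marginals exceeds $n^{-1/4}$. This is consistent by (3), applied also to the marginals, because the kernel factorizes.

For the converse, let $\mathcal A$ be nonempty, say $\{1\}\in\mathcal A$. Take $u=[p]$, $\bar a=r$, and $\varepsilon_0$ with the triangular density. Let $Z=Z(\zeta_1)$ have density proportional to $e^{-|z|^r}$, and set

$$F_\theta=Z,\qquad L_\theta=\exp\big(|Z|^r-|Z-\theta g(\sigma)|^r\big). \tag{7}$$

After reweighting by $L_\theta$, the residual has the original law of $Z$, whatever $\sigma$ is. Moreover,

$$|\log L_\theta|\le r\theta(1+|Z|)^{r-1}\qquad(\theta\le1).$$

If $c<\infty$, then $(r-1)c=r$. If $c=\infty$, then $r=1$. In both cases $\|\log L_\theta\|_{\psi_c}=O(\theta)$, so these masks imitate $[p]$ within $\mathcal A$.

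All the laws involved lie in $\mathcal P(r,r,c)$, which is contained in $\mathcal P(a,b,c)$ because $\max(a,b)\le r$. By Lemma 4, a learnable feature takes the same value at $\mathcal A$ as at the full pattern. ∎

**Proof of Proposition 3.** Let $\mathcal A$ consist of all singletons. Take $u=[p]$, $\bar a=c=\infty$ and $\varepsilon_0\sim N(0,1)$. The masks

$$F_\theta=\operatorname{sign}(\zeta_1-\tfrac12),\qquad L_\theta=1+\theta g(\sigma)F_\theta$$

imitate $u$ within $\mathcal A$, and the resulting laws $Q_{f,\ell,\beta F_\theta,L_\theta}$ have the form in the hypothesis. Apply the continuous version of Lemma 4. ∎

## C. Proof of Theorem 3

*Upper bound.* For $\sigma\in\{\pm1\}^2$, let

$$S_\sigma(t)=\mathbb E\big[e^{tY}\mathbf 1\{\sigma(X)=\sigma\}\big].$$

Let $\tilde S_\sigma(t)$ be the same quantity under the uniform design. It factors as $e^{t\theta\sigma_1\sigma_2}A_{\sigma_1}(t)B_{\sigma_2}(t)$, so

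$$\sum_\sigma\sigma_1\sigma_2\log\tilde S_\sigma(t)=4t\theta.$$

Under the uniform design conditioned on a quadrant, $\|Y\|_{\psi_a}$ and $\|\log q\|_{\psi_c}$ are bounded uniformly over the class. For $t\ge1$, (4) and Lemma 2 with $Z=\log q$ give

$$|\log\tilde S_\sigma(t)|\le Ct^{a'},\qquad|\log S_\sigma(t)-\log\tilde S_\sigma(t)|\le Ct^{a'/c}.$$

In particular, $S_\sigma(2t)/S_\sigma(t)^2\le\exp(C_1t^{a'})$, where $C_1$ depends only on $a$ and $c$.

Choose $t$ so that $C_1t^{a'}=\frac12\log n$, and let $\hat S_\sigma$ be the sample version of $S_\sigma(t)$. By Chebyshev's inequality, all four ratios $\hat S_\sigma/S_\sigma(t)$ lie in $[1/2,3/2]$ with probability at least $1-16n^{-1/2}$. Take

$$\hat\theta=\frac1{4t}\sum_\sigma\sigma_1\sigma_2\log\hat S_\sigma,$$

clipped to $[-1,1]$ and set to zero if undefined. Its risk is $O(t^{a'/c-1}+n^{-1/2})$, which has the stated order.

*Lower bound.* Let $g=\sigma_1\sigma_2$, and let $\varepsilon_0$ have a triangular density scaled so that $\|\varepsilon_0\|_{\psi_a}\le1/2$. Use $Z$ and $L_\vartheta$ from (7), with a fixed $\vartheta\in(0,1]$ such that $\|\log L_\vartheta\|_{\psi_c}\le1$.

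Choose $R\asymp(\log n)^{1/r}$ with $\Pr(|Z|>R-1)\le1/(2n)$, and write $z^\circ=z\mathbf 1\{|z|\le R\}$. For finite $a$ we have $|Z^\circ|^a\le R^{a-r}|Z|^r$. Hence $\|Z^\circ\|_{\psi_a}\le CR^{1-r/a}$, and this bound also holds for $a=\infty$. Put

$$\beta=\frac{R^{r/a-1}}{2C}\asymp(\log n)^{-(1-1/a-1/c)}.$$

Apply Lemma 3 with $f=\ell=0$ and the mask $(\beta Z^\circ,L_\vartheta)$. The resulting laws $P^{(N)}$ belong to the class and have $\theta=0$. Their $n$-fold products converge setwise to $Q^n$, where under $Q$ the design is uniform and

$$Y=\beta(Z+\vartheta g)^\circ+\varepsilon_0,$$

with $Z$ independent of $X$.

Let $P'$ have uniform design and $Y=\beta\vartheta g+(\beta Z^\circ+\varepsilon_0)$. For large $n$ it belongs to the class, with $\theta=\beta\vartheta$. The two responses agree when $|Z|\le R-1$, so the total variation distance between $Q^n$ and $(P')^n$ is at most $1/2$.

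For any estimator, the event $E=\{\hat\theta>\beta\vartheta/2\}$ therefore satisfies

$$\lim_{N\to\infty}(P^{(N)})^n(E)+(P')^n(E^c)\ge\tfrac12.$$

Its maximal risk is thus at least $\beta\vartheta/8$. ∎
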